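# TWO FUNCTION MINIMAX INEQUALITIES AND GRAPH MINORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\le g$ be suitably semicontinuous functions on $X\times Y$, where $Y$ is a Peano continuum and the finite intersections of the lower level sets of $g$ in $Y$ are connected. The minimax inequality, with two points of $Y$ in place of one, holds for all such pairs with $f$ quasi-concave on a convex set $X$ if and only if $Y$ has no $K_5$ minor. If quasi-concavity is assumed only along connected sets, the number of points needed is exactly the largeur d'arborescence of $Y$. All lower bounds are given by continuous functions.

## 1. Introduction

This note examines how much of the topological minimax theorems of Lin and Yu [13] survives when their two geometric hypotheses are divided between the two functions.

Let $X,Y$ be nonempty topological spaces and let $f,g:X\times Y\to\mathbb R$. As in [13], write $g_*=\sup_X\inf_Y g$, $L_f^\beta(x)=\{y:f(x,y)\le\beta\}$ and $L_f^\beta(W)=\bigcap_{x\in W}L_f^\beta(x)$.

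For one function, connectedness can replace convexity in the minimax theorem; see König [12] and Simons [17]. Two function theorems based on connectedness were given by Cheng–Lin [3], Kindler [11] and Lin–Yu [13]. In Theorem 6 and Corollary 7 of [13], the sets $L_f^\beta(W)$ are connected. In addition, either $f(\cdot,y)$ is quasi-concave, or $L_f^\beta(x)\subset L_f^\beta(x_0)\cup L_g^\beta(x_1)$ along a connected set through any given $x_0,x_1$. Since $f\le g$, the function $f$ by itself then satisfies both geometric hypotheses. The convex theorem of Fan [7] and Liu [14] is different: it assumes that $f$ is quasi-concave in $x$ and that $g$ is quasi-convex in $y$. This suggests the following conditions, in which the empty set counts as connected.

**(A)** $f\le g$, the functions $f(x,\cdot)$ and $g(x,\cdot)$ are lower semicontinuous, and the functions $g(\cdot,y)$ are upper semicontinuous.

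**(B)** $L_g^\beta(W)$ is connected for all $\beta>g_*$ and all nonempty finite $W\subset X$.

**(Q)** $X$ is a convex subset of a topological vector space, and each $f(\cdot,y)$ is quasi-concave.

**(C)** For all $\beta>g_*$ and $x_0,x_1\in X$ there is a connected set $C\supset\{x_0,x_1\}$ such that $L_f^\beta(x)\subset L_f^\beta(x_0)\cup L_f^\beta(x_1)$ for all $x\in C$.

Clearly (Q) implies (C). We shall see that these conditions do not give $\inf_Y\sup_Xf\le g_*$, even when $Y$ is a circle. In the spirit of Bohnenblust–Karlin–Shapley [2], we measure the failure by the number $k$ of points needed in

$$\inf_{y_1,\dots,y_k\in Y}\ \sup_{x\in X}\ \min_{1\le j\le k}f(x,y_j)\ \le\ \sup_{x\in X}\inf_{y\in Y}g(x,y). \tag{$*_k$}$$

Let $Y$ be a Peano continuum, that is, a compact, connected, locally connected metric space, with more than one point. Let $q(Y)$ be the least $k$ such that $(*_k)$ holds for all $X,f,g$ satisfying (A), (B), (Q), and let $q(Y)=\infty$ if there is no such $k$. Define $c(Y)$ in the same way, with (C) in place of (Q). We prove the following.

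- $q(Y)=1$ if and only if $Y$ contains no simple closed curve, and $q(Y)\le2$ if and only if $Y$ has no $K_5$ minor (Corollary 7).
- $c(Y)$ equals the largeur d'arborescence of $Y$, a parameter which differs from tree-width by at most one (Theorem 8).

Thus $q$ takes the values $1,2,\infty$ on the interval, the square and the cube, while $c$ takes the values $1,\infty,\infty$. No bound on the dimension of $X$ is assumed. For general $Y$ with a $K_5$ minor we obtain only upper and lower bounds for $q(Y)$ (Theorem 6). These coincide if a conjecture of Holmsen, Kim and Lee [9] is true.

DEFINITIONS. 1. Graphs are finite and simple, and are identified with their geometric realizations. A graph is a *minor of $Y$* if it is a minor of a graph embedded in $Y$. Let $\eta(Y)$ be the supremum of the $n$ for which $K_n$ is a minor of $Y$.

2. [9] A *connected cover* in a graph $H$ is a finite family of induced subgraphs all of whose nonempty intersections are connected. Let $\gamma(H)$ be the largest $j$ for which the nerve of some connected cover has nonzero reduced $\mathbb Z_2$-homology in dimension $j$. By [9, Theorem 1.3],

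$$\gamma(H)\ge j\iff K_{j+2}\text{ is a minor of }H\qquad(j=1,2,3). \tag{H}$$

It is conjectured there that (H) holds for all $j\ge1$.

3. [4], [8] The *largeur d'arborescence* $\operatorname{la}(H)$ is the least $k\ge1$ such that $H$ is a minor of the Cartesian product $T\,\square\,K_k$ for some tree $T$. A *tight bramble* is a family of connected induced subgraphs, each with at least two vertices, any two of which intersect or are joined by two distinct edges. Mescoff, Paul and Thilikos [15, Theorem 1] proved that $\operatorname{la}(H)\le k$ if and only if, for every tight bramble, some set of at most $k$ vertices meets all its members.

4. The numbers $\gamma(Y)$ and $\operatorname{la}(Y)$ are the suprema of $\gamma(H)$ and $\operatorname{la}(H)$ over all graphs $H$ embedded in $Y$.

5. Closed sets $F_1,\dots,F_n$ form a *linked family* if there are base points $z_i\in F_i$ such that $z_i$ and $z_j$ lie in one component of $F_i\cup F_j$ for all $i,j$. A *$k$-transversal* is a set of at most $k$ points which meets every $F_i$.

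## 2. Main results

The first theorem takes the place of the metaminimax theorem of [13]. Its proof uses the trace method of Eilenberg–Montgomery [6] and a carrier of the type used by Dowker [5]. The complex $M(Z)$ below is an algebraic substitute for the space of formal barycenters of $k$ points, whose connectivity is studied in [10].

**THEOREM 1.** *Let $Y$ be a compact metric space, let $k\ge1$, and assume* (A), (B), (Q). *Suppose that, for each $\beta>g_*$, every finite family of nonempty intersections of sets $L_g^\beta(x)$ has a nerve whose rational homology vanishes in all dimensions $\ge 2k-1$. (The intersections may be infinite.) Then $(*_k)$ holds.*

PROOF. Suppose not, and choose $\beta>g_*$ smaller than the left side of $(*_k)$. The sets $\{y:f(x,y)>\beta\}^k$, $x\in X$, form an open cover of $Y^k$. Taking a finite subcover and a Lebesgue number, we obtain points $x_1,\dots,x_n$, sets $U_i=\{y:f(x_i,y)>\beta\}$ and $\delta>0$ such that

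$$\text{the closed $\delta$-neighborhood of any set of at most $k$ points lies in some }U_i. \tag{1}$$

Identify the faces of the simplex $\Delta$ on $\{1,\dots,n\}$ with the nonempty subsets $J$, and put $U_J=\bigcap_{i\in J}U_i$. All chain complexes will be rational and augmented, and all chain maps will preserve the augmentation.

*Step 1. A family of continua.* Let $\pi:\Delta\to X$ be the affine map sending vertex $i$ to $x_i$, and put $G(t)=L_g^\beta(\pi t)$. By (A), the sets $O_y=\{t:g(\pi t,y)<\beta\}$ are open, and they cover $\Delta$ because $\beta>g_*$. Take a triangulation $\mathcal T$ of $\Delta$ so fine that the closed star of each vertex $v$ lies in some $O_{y_v}$. For $\sigma\in\mathcal T$ let

$$R(\sigma)=\bigcap\{G(t): t\in\Delta,\ y_v\in G(t)\text{ for all vertices }v\text{ of }\sigma\}.$$

This set is nonempty, increases with $\sigma$, and lies in $G(t)$ for every $t\in\sigma$. If $\sigma$ lies in the face $J$, $t\in\sigma$ and $y\in U_J$, then $g(\pi t,y)\ge f(\pi t,y)>\beta$ by (Q). Hence

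$$R(\sigma)\cap U_J=\emptyset\quad\text{whenever $\sigma$ lies in the face }J. \tag{2}$$

Let $\mathcal R$ be the finite family of all nonempty intersections of the sets $R(\sigma)$. By (A) and (B), each member is a downward directed intersection of continua, and so is a continuum.

*Step 2. A complex of small dimension.* We construct a complex $E$ with a basis in dimensions $0,\dots,2k-1$, each basis element labelled by a member of $\mathcal R$. We require that, for each $R\in\mathcal R$, the elements whose label is contained in $R$ span an acyclic subcomplex $E(R)$.

Treat the members of $\mathcal R$ in an order extending inclusion. For a minimal $R$, add one generator of dimension $0$. For any other $R$, consider $E'=\sum_{Q\subsetneq R}E(Q)$. The $E(Q)$ are spanned by subsets of one basis. An intersection of some of them is acyclic if the corresponding sets $Q$ have a common point, and has no basis elements otherwise. By the homological nerve theorem (the Mayer–Vietoris spectral sequence), $E'$ has the homology of the nerve of $\{Q\in\mathcal R:Q\subsetneq R\}$. Its reduced homology therefore lies in dimensions $0,\dots,2k-2$. Add generators labelled $R$ whose boundaries represent a basis of this homology. The resulting complex $E(R)$ is acyclic, as required.

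The acyclic carrier lemma now gives a chain map $\varphi:C(\mathcal T)\to E$ with $\varphi(\sigma)\in E(R(\sigma))$.

*Step 3. A complex built from $k$ points.* For nonempty $Z\subset Y$, consider the free graded-commutative $\mathbb Q$-algebra with generators $[y]$ of degree $1$ for $y\in Z$, and $[y,z]$ of degree $2$ for $y,z\in Z$ with $d(y,z)\le\delta$. Let $\partial$ be the derivation of degree $-1$ with

$$\partial[y]=1,\qquad \partial[y,z]=[z]-[y].$$

Then $\partial^2=0$. Let $M(Z)$ be the span of the products of at most $k$ generators, including $1$. We regard it as an augmented complex, with dimension equal to degree minus one. We claim that

$$\widetilde H_j(M(Z))=0\quad\text{for } j\le 2k-2,\text{ if $Z$ is connected}. \tag{3}$$

Fix $o\in Z$. For $y\ne o$, let $p_y$ be the sum of the degree $2$ generators along a $\delta$-chain in $Z$ from $o$ to $y$, and put $u_y=\partial p_y=[y]-[o]$. Complete the $p_y$ to a basis of the span of the degree $2$ generators by elements $c_\alpha$ with $\partial c_\alpha=0$. This is a linear change of generators, so $M(Z)$ is spanned by the products of at most $k$ of the elements $[o],u_y,p_y,c_\alpha$.

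Let $h$ be the derivation of degree $1$ which sends $u_y$ to $p_y$ and the other new generators to $0$. The derivation $\partial h+h\partial$ multiplies a monomial by the number $m$ of its factors of the form $u_y$ or $p_y$. Both $\partial$ and $h$ preserve $M(Z)$ and $m$. Hence the summands with $m>0$ have no homology.

The summand with $m=0$ has a basis consisting of the monomials $c$ in the $c_\alpha$ with at most $k$ factors, and the elements $[o]c$ where $c$ has at most $k-1$ factors. Since $\partial([o]c)=c$, its homology lies in degree $2k$, that is, in dimension $2k-1$. This proves (3).

Since $E$ has dimension at most $2k-1$, (3) allows us to define, one basis element at a time, a chain map $\psi:E\to M(Y)$ with $\psi(E(R))\subset M(R)$ for all $R\in\mathcal R$.

*Step 4. The trace.* For $Z\subset Y$ let $N(Z)$ be the subcomplex $\{J:Z\cap U_J\neq\emptyset\}$ of $\Delta$. Let $\mu\ne1$ be a monomial of $M(Y)$ in the original generators, and let $Z_\mu$ be the set of points occurring in it. By (1), $Z_\mu$ lies in some $U_i$, so $N(Z_\mu)$ is a cone with apex $i$. The monomials of $\partial\mu$ involve only points of $Z_\mu$. Hence the acyclic carrier lemma gives a chain map $\theta:M(Y)\to C(\Delta)$ with $\theta(M(Z))\subset C(N(Z))$ for all $Z$.

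Let $s:C(\Delta)\to C(\mathcal T)$ be the subdivision map. For a face $J$, the chain $\theta\psi\varphi s(J)$ is a sum of chains in the complexes $N(R(\sigma))$, where $\sigma$ lies in $J$. By (2), none of these complexes contains $J$. So $\theta\psi\varphi s$ has trace $0$ in every dimension $\ge0$. But by the Hopf trace formula the alternating sum of these traces is $1$, a contradiction. $\square$

The second theorem plays the same role for condition (C). Its second half adapts the passage from brambles to havens in Seymour–Thomas [16].

**THEOREM 2.** *Let $H$ be a graph and $k\ge1$.*

(i) *If $\operatorname{la}(H)\le k$, then every linked family in $H$ has a $k$-transversal.*

(ii) *If $\operatorname{la}(H)>k$, then some linked family of subgraphs of a subdivision of $H$, with vertices as base points, has no $k$-transversal.*

PROOF. (i) First let $H$ be a tree, and suppose that a linked family $(F_i)$ has empty intersection. Subdivide so that the base points are vertices. For each vertex $v$ choose $i$ with $v\notin F_i$, and mark the first edge of the path from $v$ to $z_i$. There are fewer edges than vertices, so some edge $e=uv$ is marked from both ends.

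Let $D_u$ be the intersection of those $F_i$ whose base point lies on the same side of $e$ as $u$, and define $D_v$ similarly. If $z_i$ and $z_j$ lie on opposite sides, then $e\subset F_i\cup F_j$. Therefore $e\subset D_u\cup D_v$. The closed sets $D_u,D_v$ are disjoint, and the marking gives $u\notin D_v$ and $v\notin D_u$. This contradicts the connectedness of $e$.

Now let $H$ be a minor of $P=T\,\square\,K_k$. Contracting the branch sets gives a continuous map $m$, with connected fibers, of a subgraph $P'\subset P$ onto $H$. Preimages of continua under $m$ are continua, so the sets $m^{-1}(F_i)$ form a linked family in $P$.

Define a map $p$ of $P$ onto a tree by projecting the $k$ copies of $T$ onto $T$, and by folding each edge of $\{t\}\times K_k$ in half onto its own new pendant edge at $t$. Every fiber of $p$ has at most $k$ points. The sets $p(m^{-1}(F_i))$ form a linked family in a tree, so they have a common point $a$. Then $m(P'\cap p^{-1}(a))$ is a $k$-transversal.

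(ii) Let $\mathcal B$ be a tight bramble such that no set of at most $k$ vertices meets all its members. It lies in one component, so we may assume that $H$ is connected. Give each edge length $1$.

Let $S$ be a set of at most $k$ points of $H$. A *rounding* of $S$ is a map which fixes the vertices in $S$ and sends each other point of $S$ to an end of its edge. Call $B\in\mathcal B$ *free for $S$* if it misses $r(S)$ for some rounding $r$. Every rounding has such a $B$, and every free $B$ is disjoint from $S$. We claim that

$$\text{all members of $\mathcal B$ which are free for $S$ lie in one component of }H\setminus S. \tag{4}$$

It suffices to compare members $B,B'$ missing $r(S),r'(S)$ respectively, where $r$ and $r'$ are equal or differ at a single point $s$, necessarily interior to an edge. If $B$ and $B'$ are disjoint, they are joined by two edges, and one of these, say $ab$, does not contain $s$. A point $s'\in S$ on this edge would satisfy $r(s')=r'(s')\in\{a,b\}\subset B\cup B'$, which is impossible. This proves (4).

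For every nonempty $S$ with at most $k$ points, choose a free member $B_S$ and a vertex $z_S\in B_S$. Choose $\varepsilon_S>0$ such that $2\varepsilon_S<d(s,v)$ for all $s\in S$ and all vertices $v\ne s$. Let $U_S$ be the open $\varepsilon_S$-neighborhood of $S$, and put $F_S=H\setminus U_S$. Then $z_S\in F_S$.

Consider $S,S'$ with $\varepsilon_{S'}\le\varepsilon_S$, and let
$$S''=\{s'\in S':d(s',S)<2\varepsilon_S\}.$$
Clearly $B_{S'}$ is free for $S''$. So is $B_S$, because when $s\in S$ and $d(s',s)<2\varepsilon_S$, any vertex to which $s$ may be rounded is also one to which $s'$ may be rounded. By (4), some path of edges from $z_S$ to $z_{S'}$ misses $S''$. By the choice of $\varepsilon_{S'}$, this path misses the open $\varepsilon_{S'}$-neighborhood of $S''$, which contains $U_S\cap U_{S'}$. So the path lies in $F_S\cup F_{S'}$.

Finally, finitely many of the sets $U_S^k$ cover $H^k$. The corresponding sets $F_S$ form a linked family with no $k$-transversal, and they are subgraphs of a common subdivision of $H$. $\square$

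## 3. Applications to Peano continua

From now on $Y$ is a Peano continuum. By Bing's theorem [1] we may give it a geodesic metric. Then open metric neighborhoods of connected sets, and closed metric neighborhoods of continua, are connected. Connected open sets are arcwise connected. We subdivide graphs whenever convenient.

**LEMMA 3.** *Let $\Gamma\subset Y$ be a graph, let $O\subset Y$ be open and connected, and let $a,b\in O$. Then $\Gamma$ can be enlarged to a graph $\Gamma'\subset Y$ such that $\Gamma'\cap O$ contains a path from $a$ to $b$.*

PROOF. Add $a$ and $b$ as vertices. We may assume $a\ne b$. Let $\alpha:[0,1]\to O$ be an arc from $a$ to $b$. The components of $\Gamma\cap O$ are open in $\Gamma$, so they divide the compact set $K=\alpha^{-1}(\Gamma)$ into finitely many disjoint closed parts. Hence only finitely many complementary intervals of $K$ have their ends in different parts. Add the corresponding subarcs to $\Gamma$ to obtain $\Gamma'$.

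The component of $\Gamma'\cap O$ containing $\alpha(t)$ is a locally constant function of $t\in K$, with equal values at the two ends of every complementary interval. It is therefore constant. $\square$

The analogue of the next lemma for open sets in the plane is noted in [9].

**LEMMA 4.** *Let $\mathcal R$ be a finite family of subcontinua of $Y$ which is closed under nonempty intersections. Then the nerve of every subfamily of $\mathcal R$ is the nerve of a connected cover in a graph embedded in $Y$.*

PROOF. Let the rank of $R\in\mathcal R$ be the number of members contained in $R$. Let $N_R$ be the open $r_s$-neighborhood of $R$, where $s$ is its rank, and put $N_\emptyset=\emptyset$. By compactness we can choose $r_1>r_2>\cdots>0$ successively so that the following holds: if $Q,R$ have rank at least $s$, and $Q\cap R$ is empty or has rank less than $s$, then the $r_s$-neighborhoods of $Q$ and $R$ meet only inside $N_{Q\cap R}$. It follows that
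$$N_Q\cap N_R\subset N_{Q\cap R}\qquad(Q,R\in\mathcal R).$$

Fix points $p_R\in R$. In order of decreasing rank, use Lemma 3 to construct connected subgraphs $T_R\subset N_R$ of a growing graph in $Y$, such that $T_R$ contains

- the points $p_Q$ for all $Q\subset R$, and
- the subgraphs $T_P\cap T_{P'}$ for all $P,P'\supsetneq R$ with $P\cap P'=R$.

This is possible because these sets lie in $N_R$ and have finitely many components. With $T_\emptyset=\emptyset$, we then have $T_P\cap T_{P'}\subset T_{P\cap P'}$ for all $P,P'\in\mathcal R$.

Put $\Gamma_R=\bigcup_{Q\subset R}T_Q$ and $\Gamma_\emptyset=\emptyset$. Each $\Gamma_R$ is connected, and $\Gamma_Q\cap\Gamma_R=\Gamma_{Q\cap R}$. After every edge is subdivided once more, these subgraphs are induced. They give the required covers. $\square$

The third lemma produces continuous functions on all of $Y$ from a minor. We realize a graph with vertex set $V$ in the standard simplex of $\mathbb R^V$, so that its points $z$ have coordinates $z_v$.

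**LEMMA 5.** *Let $H$ be a minor of $Y$ with vertex set $V$. There are a closed set $Z\subset Y$ and continuous maps $w:Z\to H$ and $\Phi:[0,1]^V\times Y\to[0,1]$ with the following properties.*

(i) *$\Phi(\xi,y)=1$ if $y\notin Z$, and $\Phi(\xi,y)\ge\xi_v$ if $y\in Z$ and $w(y)_v>0$.*

(ii) *$\min_y\Phi(\xi,y)\le\min_v\xi_v$.*

(iii) *Let $0\le\beta<1$ and let $W\subset[0,1]^V$ be nonempty and finite. If the vertices $v$ with $\xi_v\le\beta$ for all $\xi\in W$ are pairwise adjacent, then $L_\Phi^\beta(W)$ is connected.*

PROOF. The branch sets of the minor are disjoint continua $Y_v\subset Y$. Each edge $uv$ of $H$ is represented by an arc $e_{uv}$ from $Y_u$ to $Y_v$ which misses the other branch sets. Two such arcs can meet only in the branch set of a common end.

Choose $\rho>0$ so that any two disjoint sets among the $Y_v$ and $e_{uv}$ have disjoint closed $2\rho$-neighborhoods. Then choose $0<\tau<\rho$ so that the closed $\tau$-neighborhoods of distinct arcs $e_{uv},e_{u'v}$ meet only within distance $\rho$ of $Y_v$. Put
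$$a_v(y)=\max\{0,\ d(y,Y_v)/\rho-1\},\qquad b_{uv}(y)=d(y,e_{uv})/\tau,$$
$$\Phi(\xi,y)=\min\Big\{1,\ \min_v\max\{\xi_v,a_v(y)\},\ \min_{uv}\max\{\xi_u,\xi_v,b_{uv}(y)\}\Big\}.$$
Taking $y\in Y_v$ gives (ii).

For $0\le\beta\le1$ the sets $A_v^\beta=\{a_v\le\beta\}$ and $B_{uv}^\beta=\{b_{uv}\le\beta\}$ are continua. For $I\subset V$, let $Z^\beta(I)$ be the union of those among them whose indices lie in $I$. The sets $A_v^\beta$ are pairwise disjoint, and $A_v^\beta$ meets only those sets $B^\beta$ which belong to edges at $v$. Two different sets $B^\beta$ meet only inside $A_v^0$, where $v$ is a common end. Hence
$$Z^\beta(I)\cap Z^\beta(I')=Z^\beta(I\cap I').$$
For $\beta<1$ we have $L_\Phi^\beta(\xi)=Z^\beta(\{v:\xi_v\le\beta\})$. Since $Z^\beta(I)$ is connected when $I$ is a clique, (iii) follows.

Let $Z=Z^1(V)$. Put $w=v$ on $A_v^1$, and use Urysohn's lemma to extend $w$ over each $B_{uv}^1$ with values in the edge $uv$. If $y\in A_v^1$, every term of $\Phi(\xi,y)$ smaller than $1$ involves $\xi_v$. If $y\in B^1_{uv}\setminus(A_u^1\cup A_v^1)$, only the term of the edge $uv$ can be smaller than $1$. If $y\notin Z$, no term is smaller than $1$. This gives (i). $\square$

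**THEOREM 6.** *For every Peano continuum $Y$,*
$$\lceil\eta(Y)/2\rceil\ \le\ q(Y)\ \le\ \lceil\gamma(Y)/2\rceil+1.$$
*Moreover, if $k\ge1$ and $K_{2k+1}$ is a minor of $Y$, then $(*_k)$ fails for continuous $f,g$ satisfying* (A), (B), (Q), *where $X$ is a $2k$-simplex and $f$ is affine in $x$.*

PROOF. Suppose that $\gamma(Y)\le2k-2$ and that (A), (B), (Q) hold. Fix $\beta>g_*$. Every nonempty intersection of sets $L_g^\beta(x)$ is a continuum. By Lemma 4, the nerve of a finite family of such intersections has no $\mathbb Z_2$-homology in dimensions $\ge2k-1$. It then has no rational homology in these dimensions either. Theorem 1 gives $(*_k)$, and the upper bound follows.

For the lower bound, let $n=2k+1$ and apply Lemma 5 to $H=K_n$. The set
$$P=\{p\in[0,1]^n:\ p_i+p_j\ge1\text{ for some }i\ne j\}$$
contains $H$. It is a finite union of convex polytopes containing $(1,\dots,1)$, so it is a compact contractible polyhedron and hence an absolute retract. Extend $w$ to a continuous map $w:Y\to P$. Let $X$ be the standard simplex of $\mathbb R^n$, and put
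$$f(x,y)=\sum_{i=1}^n x_i\,w(y)_i,\qquad g(x,y)=\Phi(x,y).$$

Lemma 5(i) gives $f\le g$. Condition (B) follows from Lemma 5(iii) for $\beta<1$, and for $\beta\ge1$ all level sets equal $Y$. Lemma 5(ii) gives $g_*\le1/(2k+1)$.

Given $y_1,\dots,y_k$, choose for each $l$ two coordinates of $w(y_l)$ with sum at least $1$. Let $J$ be a set of exactly $2k$ indices containing all the chosen ones, and let $x$ be the barycenter of the face $J$. Then
$$\min_l f(x,y_l)\ \ge\ \frac1{2k}\ >\ \frac1{2k+1}\ \ge\ g_*.$$
So $(*_k)$ fails. $\square$

**COROLLARY 7.** *Let $Y$ be a Peano continuum.*

(i) *$q(Y)=1$ if and only if $Y$ contains no simple closed curve.*

(ii) *$q(Y)\le2$ if and only if $K_5$ is not a minor of $Y$. In particular, $q(Y)\le2$ whenever $Y$ embeds in the $2$-sphere.*

PROOF. The space $Y$ contains a simple closed curve exactly when it has a $K_3$ minor. By (H), the absence of a $K_3$ minor gives $\gamma(Y)\le0$, and the absence of a $K_5$ minor gives $\gamma(Y)\le2$. Now apply Theorem 6. $\square$

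REMARK 1. Continuous functions satisfy all the continuity assumptions of [13]. So in Corollary 7 of [13], with its condition (iii′), the connectedness hypothesis cannot be transferred from $f$ to $g$ on any Peano continuum containing a circle. This is so even when $X$ is a triangle and $f$ is affine in $x$.

**THEOREM 8.** *For every Peano continuum $Y$,*
$$c(Y)=\operatorname{la}(Y).$$
*Moreover, if $\operatorname{la}(Y)>k\ge1$, then $(*_k)$ fails for continuous $f,g$ satisfying* (A) *and* (B), *where $X$ is a compact polyhedron in which any two points $x_0,x_1$ are joined by a path along which*
$$f(x,y)\ge\min\{f(x_0,y),f(x_1,y)\}\quad\text{for all }y\in Y. \tag{5}$$

PROOF. Let $\operatorname{la}(Y)\le k$, and suppose that (A), (B), (C) hold but $(*_k)$ fails. Choose $\beta,x_1,\dots,x_n,\delta$ as in (1); that step did not use (Q). Let $F_i$ be the closed $\delta$-neighborhood of $L_f^\beta(x_i)$. By (1), these sets have no $k$-transversal. Choose $z_i\in L_g^\beta(x_i)$.

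Given $i,j$, take the set $C$ provided by (C) for $x_i,x_j$, and put
$$D=\bigcup_{x\in C}L_g^\beta(x)\ \subset\ L_f^\beta(x_i)\cup L_f^\beta(x_j).$$
For each $x\in C$ there is $y$ with $g(x,y)<\beta$, and then $y\in L_g^\beta(x')$ for all $x'$ near $x$. So the component of $D$ containing the connected set $L_g^\beta(x)$ is a locally constant function of $x\in C$. Thus $D$ is connected. Its open $\delta$-neighborhood is connected, contains $z_i$ and $z_j$, and lies in $F_i\cup F_j$.

Applying Lemma 3 to each pair in turn, we obtain a graph $\Gamma\subset Y$ in which the sets $F_i\cap\Gamma$ form a linked family. This contradicts Theorem 2(i). Hence $c(Y)\le\operatorname{la}(Y)$.

Conversely, let $H\subset Y$ be a graph with $\operatorname{la}(H)>k$. After subdividing $H$, Theorem 2(ii) gives a linked family of subgraphs $F_1,\dots,F_n$, with base points $z_i$, which has no $k$-transversal. Choose paths $P_{ij}\subset F_i\cup F_j$ from $z_i$ to $z_j$, with $P_{ii}=\{z_i\}$. Let
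$$X=\bigcup_{i,j}\ \{t\in[0,1]^n:t_i=t_j=0\}\times P_{ij}.$$
Take $Z,w,\Phi$ from Lemma 5. For $z\in H$ define $\xi(z)_v=\max\{0,1-2z_v\}$, and put
$$\phi_i(y)=\min_{z\in F_i}\Phi(\xi(z),y),$$
$$f((t,z),y)=\min_i\max\{t_i,\phi_i(y)\},\qquad g((t,z),y)=\Phi(\xi(z),y).$$
These functions are continuous. If $(t,z)\in X$, then $z\in F_i$ for some $i$ with $t_i=0$, so $f\le g$. Some coordinate of $\xi(z)$ vanishes, so $g_*=0$. The vertices with $\xi(z)_v<1$ lie on one edge, so (B) follows from Lemma 5(iii).

Let $x_0=(t,z)$ and $x_1=(t',z')$, and let $t''$ be the coordinatewise minimum of $t$ and $t'$. First move $t$ linearly to $t''$. Next move $z$ to $z'$ inside the connected graph $\bigcup\{P_{ij}:t''_i=t''_j=0\}$. Finally move $t''$ linearly to $t'$. This path stays in $X$, and its first component is everywhere at least $t''$. Along it,
$$f(x,y)\ge\min_i\max\{t_i'',\phi_i(y)\}=\min\{f(x_0,y),f(x_1,y)\}.$$
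This is (5), which implies (C).

Suppose that $\phi_i(y)=0$, so that $\Phi(\xi(z),y)=0$ for some $z\in F_i$. By Lemma 5(i), $y\in Z$, and $z_v>0$ whenever $w(y)_v>0$. Since $F_i$ is a subgraph, $w(y)\in F_i$. The $F_i$ have no $k$-transversal, so for any $y_1,\dots,y_k$ there is an $i$ with $\phi_i(y_l)>0$ for all $l$.

Take $x=(t,z_i)$ with $t_i=0$ and $t_j=1$ for $j\ne i$. Then $f(x,\cdot)=\phi_i$. Hence the continuous function $\max_x\min_lf(x,y_l)$ is positive on the compact space $Y^k$. Its minimum exceeds $g_*=0$, so $(*_k)$ fails. $\square$

**COROLLARY 9.** *The following values hold, where $d\ge3$, $n\ge3$, and $K_n$ is regarded as a topological space.*

| $Y$ | $[0,1]$ | $[0,1]^2$ | $[0,1]^d$ | $K_n$ |
|---|---|---|---|---|
| $q(Y)$ | $1$ | $2$ | $\infty$ | $\lceil n/2\rceil$ |
| $c(Y)$ | $1$ | $\infty$ | $\infty$ | $n-1$ |

PROOF. Graphs in $[0,1]$ are forests, and every graph embeds in $[0,1]^3$. This gives the first and third columns. Corollary 7 gives $q([0,1]^2)=2$. In the $m\times m$ grid, the unions of a row and a column form a tight bramble which cannot be met by fewer than $m$ vertices. So $\operatorname{la}([0,1]^2)=\infty$.

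Every graph embedded in the space $K_n$ is a minor of a subdivision of $K_n$. Such a subdivision is a subgraph of a clique-sum of $K_n$ with triangles. By [9, Theorems 2.1 and 2.5, Example 2.4], $\gamma$ is minor-monotone, its value on a clique-sum is the maximum of its values on the summands, and its value on the graph $K_m$ is $m-2$. So both bounds of Theorem 6 equal $\lceil n/2\rceil$.

By Theorem 2, subdivision does not change $\operatorname{la}$. The graph $K_n$ is a minor of $K_2\,\square\,K_{n-1}$, and its edges form a tight bramble which cannot be met by $n-2$ vertices. Hence $c(K_n)=n-1$. $\square$

REMARK 2. The bound $2$ on the square needs the intersections in (B) as well as the convexity in (Q). If (A) and (Q) are kept but (B) is assumed only for singletons $W$, the number of points needed is again $\operatorname{la}(Y)$. Indeed, the upper bound in Theorem 8 used only singletons. For the lower bound, take $F_i$ and $P_{ij}$ as in that proof, and let $X$ be the standard simplex of $\mathbb R^n$. Let $f(x,\cdot)$ be $0$ on $\bigcup\{F_i:x_i>0\}$, let $g(x,\cdot)$ be $0$ on $\bigcup\{P_{ij}:x_ix_j>0\}$, and let both be $1$ elsewhere.
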